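# Optimal Additive Noise in Long-Block Quadratic Gaussian Privacy Games with Unequal Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic Gaussian privacy game is studied when the receiver and the malicious agent hold different Gaussian side information, unseen by the sender. Their conditional covariances are positive definite, but need not be ordered and need not commute. The sender may encode long blocks of independent samples and may share a key, possibly of rate zero, with the receiver. The best trade-off between the two error covariance matrices over all additive noises is determined exactly. If there is no key and the malicious agent is at least as well informed in every direction, an affine Gaussian message is optimal. Otherwise, the trade-off is described by one determinant inequality and is approached by adding a codeword and a Gaussian vector. The resulting cost is also optimal among all policies if the prior covariance exceeds a threshold set by the remaining data, or if the cost is taken in the worst case over the prior mean. An example shows that the threshold cannot be dropped.

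## I. Introduction

A household, vehicle, or generator that reports its state to an operator is rarely the only source of information about that state. The operator has sensors of its own, and so does anyone who listens in. Typically, each knows some directions of the state better than the other. A theory of privacy for such systems should say how much this mismatch is worth to the reporting party, and how to exploit it.

Farokhi, Sandberg, Shames, and Cantoni [1] introduced a game in which a sender wants a receiver to estimate a state accurately and a malicious agent to estimate a correlated private variable poorly. Both estimators hold the same side information there. The equilibrium message is affine, and it contains no noise when it is scalar. Affine policies are known to be optimal in several such models with common information [2]–[4].

We give the two estimators different side information, which leaves them with error covariances $\Sigma_R$ and $\Sigma_M$, and allow a key of rate $r\ge0$. Over a long block, the sender can add Gaussian noise of covariance $C_1$ and a codeword of covariance $C_2-C_1$. Suppose that

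$$\frac12\log\frac{\det(C_2+\Sigma_M)}{\det(C_1+\Sigma_M)}< r+\frac12\log\frac{\det(C_2+\Sigma_R)}{\det(C_1+\Sigma_R)}.\tag{1}$$

Then the receiver can remove the codeword, while the malicious agent can do no better than treat it as Gaussian noise. Our main result is the converse: for every $\Sigma_R,\Sigma_M\succ0$, no additive noise improves on these policies, on purely Gaussian noise, and on their limits. Non-additive policies do not lower the sender's cost either, if the prior is sufficiently spread out or if the guarantee must hold for every prior mean.

The closest earlier work is by Song, Cuff, and Poor [5]. They gave a two-layer scheme for distortion-based secrecy with side information and left its optimality open outside special cases. For $r=0$, inequality (1) is their secrecy condition evaluated at Gaussian auxiliary variables. Their model also limits the message rate, which ours does not. Keys in distortion-based secrecy are studied in [6]. Converses are available when secrecy is measured by equivocation [7], [8], but a small equivocation does not give the eavesdropper a good estimator. Mean-square errors at two *ordered* Gaussian channels are compared by the single-crossing property [9], [10]. Our theorem covers every pair of channels.

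The proof uses the I-MMSE identity [11], [12], the channel enhancement idea of [13], the estimation threshold of random codes [14], and operator means [15]. Its main new step is Lemma 6, which integrates the I-MMSE identity along a path adapted to the sender's policy.

Section II sets up the game, Section III contains the results and proofs, Section IV gives an example, and Section V lists what remains open.

## II. Problem Formulation

The sender observes $\xi\in\mathbb R^d$. The state is $x=H_x\xi$ and the private information is $w=H_w\xi$; in [1], $\xi=(x,w)$. The receiver observes $z_R$ and the malicious agent observes $z_M$. We write $\preceq$ for the semidefinite order and $\mathbb I$ for mutual information. Logarithms are natural.

**Assumption 1.** The triples $(\xi_t,z_{R,t},z_{M,t})$, $t=1,2,\dots$, are independent copies of a zero-mean Gaussian vector. The matrices $V=\operatorname{Cov}(\xi)$, $\Sigma_R=\operatorname{Cov}(\xi|z_R)$, and $\Sigma_M=\operatorname{Cov}(\xi|z_M)$ are positive definite.

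The sender first announces a block length $n$ and a policy. It shares with the receiver a key $\kappa$, independent of all samples and uniform on at most $e^{nr}$ values. The case $r=0$ means that there is no key. The sender then observes $\xi^n=(\xi_1,\dots,\xi_n)$ and publishes a message $y$.

### A. Receiver

The receiver minimizes its mean-square error in $x$, so it uses the conditional mean. Its performance is determined by

$$E_R=\frac1n\sum_{t=1}^n\mathbb E\{\operatorname{Cov}(\xi_t\mid y,z_R^n,\kappa)\}.$$

### B. Malicious Agent

The malicious agent knows the policy but not the key, and minimizes its mean-square error in $w$. Its performance is determined by

$$E_M=\frac1n\sum_{t=1}^n\mathbb E\{\operatorname{Cov}(\xi_t\mid y,z_M^n)\}.$$

We call this agent *dominant* if $r=0$ and $\Sigma_M\preceq\Sigma_R$.

### C. Sender

A policy is any conditional distribution of $y$ given $(\xi^n,\kappa)$, with $y$ in any Euclidean space. For a privacy ratio $\delta\ge0$, its cost is

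$$\operatorname{Tr}(AE_R)-\operatorname{Tr}(BE_M),\qquad A=H_x^\top H_x,\quad B=\delta H_w^\top H_w.$$

A policy is *additive* if $y=\xi^n+v$, where $(v,\kappa)$ is independent of all samples. The law of $v$ is otherwise arbitrary.

### D. Equilibrium

**Definition 1.** The *value* of the game is the infimum of the cost over all block lengths and policies. A policy within $\epsilon$ of the value, together with the conditional-mean estimators, is a Stackelberg $\epsilon$-equilibrium. The *additive value* is the infimum over additive policies.

A sender may also want a guarantee that holds whatever public forecast of its data is in circulation.

**Definition 2.** In the *robust game*, the data are $\xi_t+m_t$. Both estimators know the offsets $m_t$, the policy may not depend on them, and the sender pays the supremum of its cost over all offsets. The infimum of this payment is the *robust value*.

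**Remark 1.** Under an additive policy, $E_R$ and $E_M$ depend on the source only through $\Sigma_R$ and $\Sigma_M$, and not on $V$ or the offsets. Indeed, an agent with side information $z$ has to estimate $e=\xi-\mathbb E\{\xi|z\}$ from $e^n+v$, and $z^n$ is independent of $(e^n,v,\kappa)$.

## III. Main Results

Let $\mathcal I=\{X:0\preceq X\preceq I\}$. For $X\in\mathcal I$, the *Gaussian message with parameter $X$* is $(I-X)^{1/2}\xi+X^{1/2}v$, where $v$ is standard Gaussian. Thus $X=0$ reveals everything and $X=I$ reveals nothing. For $N\succ0$, define

$$\begin{aligned}\Omega(X,N)&=X+(I-X)N,&\ell(X,N)&=\log\det\Omega,\\ Z(X,N)&=\Omega^{-1}(I-X),&\mathcal E(X,N)&=N-NZN=N\Omega^{-1}X.\end{aligned}$$

This message reduces a Gaussian error covariance $N$ to $\mathcal E(X,N)$. If $X\prec I$, it is equivalent to adding Gaussian noise of covariance $C=X(I-X)^{-1}$.

**Lemma 1.** Let $N,N'\succ0$, $X\in\mathcal I$, and $\Lambda\succeq0$.

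(a) The functions above are smooth near $\mathcal I$, and $\nabla_N\ell=Z$. The map $\mathcal E(\cdot,N)$ is a diffeomorphism from $\mathcal I$ onto $\{E:0\preceq E\preceq N\}$. Both it and its inverse preserve order.

(b) The matrix $\nabla_X\ell(X,N)-\nabla_X\ell(X,N')$ has the same inertia as $N'-N$.

(c) If $\Lambda(I-X)=0$, replacing $N$ by $N+\Lambda$ preserves $\ell$ and subtracts $\Lambda$ from $\nabla_X\ell$. If $\Lambda X=0$, replacing $N$ by $(N^{-1}+\Lambda)^{-1}$ preserves $\ell-\log\det N$ and adds $\Lambda$ to $\nabla_X\ell$.

*Proof.* For $X\prec I$, we have $\Omega=(I+C)^{-1}(C+N)$ and $Z=(C+N)^{-1}$. This gives (a) on that set, and shows that $\det\Omega$ is bounded away from zero and infinity. The inverse map is given by $I-X=Z(I+(I-N)Z)^{-1}$, where the inverted matrix has determinant $1/\det\Omega$. Both maps therefore extend smoothly to the boundary, and the order relations extend by continuity.

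Direct calculation gives

$$\nabla_X\ell=(I-N)\Omega^{-1}=(N^{-1}-I)(\Omega N^{-1})^{-1}.\tag{2}$$

The difference in (b) equals $\Omega(X,N)^{-\top}(N'-N)\Omega(X,N')^{-1}$. It is symmetric, continuous in $X$, and of constant rank. Its inertia is therefore that at $X=I$, where $\Omega=I$.

In the first case of (c), $\Omega$ is unchanged and $\Lambda\Omega=\Lambda$. In the second, $\Omega N^{-1}=XN^{-1}+I-X$ is unchanged and $\Lambda\Omega N^{-1}=\Lambda$. Now apply (2). ∎

We examine an arbitrary policy through test observers. For $0\prec N\preceq V$, let $\zeta_N$ consist of the vectors $(N^{-1}-V^{-1})^{1/2}\xi_t$, $t\le n$, observed in independent standard Gaussian noise. On its own, $\zeta_N$ leaves error covariance $N$.

Define $\hat X(N)\in\mathcal I$ so that $\mathcal E(\hat X(N),N)$ is the average error covariance given $(y,\zeta_N)$. Define $\hat X_\kappa(N)$ in the same way from $(y,\kappa,\zeta_N)$. Put

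$$\psi(N)=-\tfrac2n\mathbb I(y;\zeta_N),\qquad \psi_\kappa(N)=-\tfrac2n\mathbb I(y,\kappa;\zeta_N).$$

Two Gaussian observations of $\xi$ that leave the same error covariance are statistically equivalent. Hence

$$E_R=\mathcal E(X_R,\Sigma_R),\quad E_M=\mathcal E(X_M,\Sigma_M),\qquad\text{where } X_R=\hat X_\kappa(\Sigma_R),\quad X_M=\hat X(\Sigma_M).$$

**Lemma 2.** The maps $\hat X$ and $\hat X_\kappa$ are nondecreasing, $\hat X_\kappa\preceq\hat X$, and $0\le\psi-\psi_\kappa\le2r$. On $0\prec N\prec V$, both maps are continuous, and

$$\nabla\psi(N)=Z(\hat X(N),N),\qquad\nabla\psi_\kappa(N)=Z(\hat X_\kappa(N),N).\tag{3}$$

In particular, $0\preceq\nabla\psi(N)\preceq N^{-1}$.

*Proof.* If $N\preceq N'$, then $\zeta_N$ is equivalent to $\zeta_{N'}$ together with an independent measurement of precision $N^{-1}-N'^{-1}$. Start from the best estimate given $(y,\zeta_{N'})$. Correct it with the new measurement, using at every $t$ the Kalman gain for the average error covariance. The resulting average error depends only on that covariance. It is therefore the same as for the Gaussian message with parameter $\hat X(N')$, namely $\mathcal E(\hat X(N'),N)$. The best estimator does at least as well, so $\hat X(N)\preceq\hat X(N')$. The same argument applies with the key.

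Knowing the key cannot increase the error, and $\psi-\psi_\kappa=\frac2n\mathbb I(\kappa;\zeta_N|y)\in[0,2r]$.

The I-MMSE identity [11], in the matrix form of [12, App. D], states the following. If square-integrable vectors $\xi_t$ are observed as $\Pi^{1/2}\xi_t$ in independent standard Gaussian noise, the mutual information is continuously differentiable in $\Pi\succ0$. Its gradient is half the sum of the error covariances. These covariances are at most $\Pi^{-1}$, so the identity can be applied conditionally on $y$ or $(y,\kappa)$ and averaged. Finally, $\mathbb I(y;\zeta_N)=\mathbb I(\xi^n;\zeta_N)-\mathbb I(\xi^n;\zeta_N|y)$, and likewise with the key. The chain rule for $\Pi=N^{-1}-V^{-1}$ gives (3). ∎

The first consequence is a form of the single-crossing property [9], [10]. It includes the case of common side information.

**Theorem 3.** If the malicious agent is dominant, every policy is matched by a Gaussian message with $n=1$ that gives the same $E_R$ and no smaller $E_M$.

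*Proof.* Lemma 2 gives $X_M\preceq X_R$. Use the parameter $X_R$. ∎

For all remaining games, two Gaussian parameters are needed. Let

$$\mathcal O=\{\mathbf X=(X_1,X_2):0\preceq X_1\preceq X_2\preceq I\},$$

and define on $\mathcal I^2$

$$\begin{aligned}f(\mathbf X)&=\ell(X_1,\Sigma_R)-\ell(X_1,\Sigma_M)+\ell(X_2,\Sigma_M)-\ell(X_2,\Sigma_R),\\ J(\mathbf X)&=\operatorname{Tr}(A\,\mathcal E(X_1,\Sigma_R))-\operatorname{Tr}(B\,\mathcal E(X_2,\Sigma_M)).\end{aligned}$$

With $C_i=X_i(I-X_i)^{-1}$, inequality (1) reads $f<2r$. Set

$$\mathcal F=\{\mathbf X\in\mathcal O:f(\mathbf X)\le2r\},\qquad J^*=\min_{\mathbf X\in\mathcal F}J(\mathbf X).\tag{4}$$

**Theorem 4.** Suppose that the malicious agent is not dominant.

(i) For every $\mathbf X\in\mathcal F$, there are additive policies along which $E_R\to\mathcal E(X_1,\Sigma_R)$ and $E_M\to\mathcal E(X_2,\Sigma_M)$.

(ii) For every additive policy, of any block length, some $\mathbf X\in\mathcal F$ satisfies $\mathcal E(X_1,\Sigma_R)\preceq E_R$ and $\mathcal E(X_2,\Sigma_M)\succeq E_M$. Hence the additive value is $J^*$.

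(iii) There is a matrix $N_+$, depending only on $\Sigma_R,\Sigma_M,A,B,r$, such that the value over all policies is $J^*$ whenever $V\succ N_+$. If $\Sigma_M\preceq\Sigma_R$, one may take $N_+=\Sigma_R$.

(iv) For every $V$, the robust value is $J^*$.

The proof needs five more lemmas. The first is the familiar threshold for estimation with a random code [14], which we prove in the form needed here.

**Lemma 5.** Let $(c,s,\xi)$ be random vectors with $\mathbb E\|\xi\|^2<\infty$ and $\mathbb I(c;s)<\infty$. Draw a codebook $\mathcal C$ of $\nu$ words of length $n$, with independent letters distributed as $c$, where $n^{-1}\log\nu\to\rho$. Pass a uniformly chosen word through the memoryless channel from $c$ to $(s,\xi)$. Consider the average error covariance of the best estimate of $\xi^n$ from $s^n$, as a function of $\mathcal C$. It converges in $L^1$ to $\mathbb E\operatorname{Cov}(\xi|c,s)$ if $\rho<\mathbb I(c;s)$, and to $\mathbb E\operatorname{Cov}(\xi|s)$ if $\rho>\mathbb I(c;s)$.

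*Proof.* Let $j$ be the chosen index, and let $j'$ be a conditionally independent copy of it given $(s^n,\mathcal C)$. Form $u_k$ by applying the function $\mathbb E\{\xi|c,s\}-\mathbb E\{\xi|s\}$ letter by letter to the $k$th word and $s^n$. The best estimate is the letterwise estimate from $s^n$ plus $\bar u=\mathbb E\{u_j|s^n,\mathcal C\}$. Moreover,

$$\mathbb E\|u_j-\bar u\|^2=\tfrac12\mathbb E\|u_j-u_{j'}\|^2,\qquad\mathbb E\|\bar u\|^2=\mathbb E\{u_j^\top u_{j'}\}.$$

The variables $\|u_j\|^2/n$ and $\|u_{j'}\|^2/n$ have the same law and are uniformly integrable.

If $\rho<\mathbb I(c;s)$, Shannon's random coding theorem gives a vanishing decoding error. The probability that $j'\ne j$ is at most twice that error. Thus $\mathbb E\|u_j-\bar u\|^2=o(n)$.

Suppose that $\rho>\mathbb I(c;s)$. Let $\lambda_k$ be the density of $P_{c,s}^n$ with respect to $P_c^n\times P_s^n$ at the $k$th word and $s^n$, and let $\bar\lambda=\nu^{-1}\sum_k\lambda_k$. The posterior probability of $k$ is $\lambda_k/(\nu\bar\lambda)$. Since $\bar\lambda$ is the density of $(s^n,\mathcal C)$ with respect to the product of its marginals, $\mathbb P\{\bar\lambda<\epsilon\}\le\epsilon$. Therefore

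$$\mathbb P\{|u_j^\top u_{j'}|>n\epsilon\}\le\epsilon+\mathbb E\min\Big\{1,\frac{\lambda_j}{\nu\epsilon}\Big\}+\frac1\epsilon\,\mathbb E\big\{\lambda_2\mathbf 1_{\{|u_1^\top u_2|>n\epsilon\}}\,\big|\,j=1\big\}.$$

The middle term vanishes because $n^{-1}\log\lambda_j\to\mathbb I(c;s)$ in probability. Weighting by $\lambda_2$ makes the first two words conditionally independent copies given $s^n$. Then $u_1^\top u_2$ is a sum of independent, identically distributed, zero-mean terms, so the last term also vanishes. Thus $\mathbb E\|\bar u\|^2=o(n)$.

In each case, the best estimate is within $o(n)$ in mean square of the relevant letterwise estimate. The empirical error covariance of the latter converges in $L^1$ by the law of large numbers. Conditioning on $\mathcal C$ preserves this convergence. ∎

The next lemma is the core of the converse. It extracts a single pair of matrices from a monotone family, without loss.

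**Lemma 6.** Let $F$ and $G$ be continuous nondecreasing maps on the positive-definite $q\times q$ matrices, with $aI\preceq F(S)\preceq G(S)\preceq bI$ for some $a,b>0$. Suppose that a function $\chi$ satisfies

$$\nabla\chi(S)=(F(S)+S)^{-1}-(G(S)+S)^{-1}.$$

Then

$$\inf_S\log\frac{\det G(S)}{\det F(S)}\le\sup\chi-\inf\chi.$$

*Proof.* For $0<\theta<1$ and matrices $F,G\succ0$, define

$$\mu_\theta(F,G)=\left(\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{s^{1-\theta}}{1+s}(G+sF)^{-1}\,\mathrm ds\right)^{-1}-F.$$

This map is smooth, commutes with congruences, and is nondecreasing in $G$. For distinct scalars, the bracket equals $((G/F)^{1-\theta}-1)/(G-F)$. So $\mu_\theta$ is the solution of

$$\frac{G+\mu}{F+\mu}=\Big(\frac GF\Big)^{1-\theta},$$

and it equals $F\theta/(1-\theta)$ when $F=G$. Simultaneous diagonalization shows that $\mu_\theta$ is positive definite, increasing in $\theta$, and symmetric in $F$ and $G$. It is therefore nondecreasing in $F$ as well. It also satisfies

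$$\log\frac{\det(F+\mu_\theta)}{\det(G+\mu_\theta)}=(\theta-1)\log\frac{\det G}{\det F}.\tag{5}$$

Fix $0<\epsilon<1/2$ and equally spaced points $\epsilon=\theta_0<\dots<\theta_k=1-\epsilon$. For each $j$, iterate the map $S\mapsto\mu_{\theta_j}(F(S),G(S))$, starting from $\mu_\epsilon(aI,aI)$. The iterates are nondecreasing and bounded by $\mu_{1-\epsilon}(bI,bI)$, so they converge to a fixed point $S_j$. Comparing iterates gives $S_j\preceq S_{j+1}$. Consequently,

$$S_j\preceq S_j':=\mu_{\theta_{j+1}}(F(S_j),G(S_j))\preceq S_{j+1},\qquad\|S_j'-S_j\|=O(1/k).$$

At $S_j$, the function $\chi$ has the same gradient as $S\mapsto\log\det(F(S_j)+S)-\log\det(G(S_j)+S)$. Also, $\chi$ is nondecreasing because $F\preceq G$. By (5),

$$\chi(S_{j+1})-\chi(S_j)\ge\chi(S'_j)-\chi(S_j)=\frac{1-2\epsilon}{k}\log\frac{\det G(S_j)}{\det F(S_j)}+o(1/k).$$

The remainder is uniform in $j$, since all points lie in a fixed compact set of positive-definite matrices. Sum over $j$, let $k\to\infty$, and then let $\epsilon\to0$. ∎

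To apply this lemma, we enclose the two agents between a better and a worse observer. Let $q$ and $p$ be the numbers of positive and negative eigenvalues of $\Sigma_R-\Sigma_M$. A *frame* is a pair $(N_-,N_+)$ with $0\prec N_-\preceq\Sigma_R,\Sigma_M\preceq N_+$ and

$$\operatorname{rank}(\Sigma_R-N_-)=\operatorname{rank}(N_+-\Sigma_M)=q,\qquad\operatorname{rank}(\Sigma_M-N_-)=\operatorname{rank}(N_+-\Sigma_R)=p.$$

To a frame we attach the function

$$\Phi(\mathbf X)=\ell(X_1,\Sigma_R)-\ell(X_1,N_-)+\ell(X_2,\Sigma_M)-\ell(X_2,N_+)+\log\frac{\det N_-}{\det\Sigma_M}.$$

By Lemma 1(b), $f-\Phi$ is nondecreasing in $X_1$ and nonincreasing in $X_2$. It vanishes at $(0,I)$, so $\Phi\le f$.

Write $N_+-N_-=LL^\top$, with $L$ of full column rank. Every matrix between $N_-$ and $N_+$ has the form $N(Y)=N_+-LYL^\top$ with $0\preceq Y\preceq I$. Let $\Sigma_R=N(Y_R)$ and $\Sigma_M=N(Y_M)$.

The rank conditions show that $L$ has at most $p+q$ columns. Since $\Sigma_R-\Sigma_M=L(Y_M-Y_R)L^\top$, it has exactly $p+q$ columns and $Y_M-Y_R$ is invertible. The rank conditions then force $Y_R$ and $Y_M$ to be orthogonal projections of ranks $p$ and $q$.

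Write $Y_R=I-UU^\top$ with $U^\top U=I_q$. A vector in the range of $Y_M$ that is annihilated by $U^\top$ lies in the kernel of $Y_M-Y_R$, so it is zero. Hence that range has a basis $W$ with $U^\top W=I_q$. Define

$$T(X)=I-L^\top Z(X,N_+)L,\qquad F_X=(U^\top T(X)^{-1}U)^{-1},\qquad G_X=W^\top T(X)W.$$

These three maps are nondecreasing and bounded on $\mathcal I$. They are uniformly positive definite because $LL^\top\prec N_+$. The Gram matrix of $[T^{-1/2}U\ \ T^{1/2}W]$ is positive semidefinite, which gives $F_X\preceq G_X$.

For $q\times q$ matrices $S\succ0$, put

$$N_1(S)=N\big(I-U(I+S^{-1})^{-1}U^\top\big),\qquad N_2(S)=N\big(W(W^\top W+S)^{-1}W^\top\big).$$

Both maps are nondecreasing. As $S=sI$ runs from zero to infinity, $N_1$ runs from $N_-$ to $\Sigma_R$, and $N_2$ runs from $\Sigma_M$ to $N_+$. Moreover, $N_1(S)\preceq N_2(S)$. Indeed, this is equivalent to

$$\begin{bmatrix}I+S^{-1}&0\\0&W^\top W+S\end{bmatrix}-[U\ W]^\top[U\ W]=\begin{bmatrix}S^{-1}&-I\\-I&S\end{bmatrix}\succeq0.$$

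Sylvester's determinant identity gives $\ell(X,N(Y))=\ell(X,N_+)+\log\det(I-Y+YT(X))$. A second application yields

$$\begin{aligned}\ell(X,N_1(S))-\ell(X,N_-)&=\log\frac{\det(F_X+S)}{\det F_X\det(I+S)},\\ \ell(X,N_2(S))-\ell(X,N_+)&=\log\frac{\det(G_X+S)}{\det(W^\top W+S)}.\end{aligned}\tag{6}$$

Taking limits in (6), we obtain

$$\Phi(\mathbf X)=\log\frac{\det G_{X_2}}{\det F_{X_1}}-c_0,\qquad c_0=\log\det(W^\top W)+\log\frac{\det\Sigma_M}{\det N_-}.\tag{7}$$

Empty determinants equal one.

**Lemma 7.** Fix a frame with $N_+\prec V$. For every policy, some $\mathbf X\in\mathcal O$ satisfies $X_1\preceq X_R$, $X_2\succeq X_M$, and $\Phi(\mathbf X)\le2r$.

*Proof.* If $q=0$, then $\Phi=-c_0\le0$ and we take $(0,I)$. Otherwise, set

$$X_1(S)=\hat X_\kappa(N_1(S)),\qquad X_2(S)=\hat X(N_2(S)).$$

By Lemma 2, both maps are continuous and nondecreasing, and

$$X_1(S)\preceq X_2(S),\qquad X_1(S)\preceq X_R,\qquad X_2(S)\succeq X_M.$$

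Let $F(S)=F_{X_1(S)}$, $G(S)=G_{X_2(S)}$, and

$$\chi(S)=\psi_\kappa(N_1(S))-\psi(N_2(S))+\log\frac{\det(I+S)}{\det(W^\top W+S)}.$$

By (3), the first two terms can be differentiated by differentiating (6) with $X$ held fixed. This shows that $\chi$ has the gradient required in Lemma 6. Since $\chi$ is nondecreasing, its extreme values are its limits along $S=sI$. Hence

$$\sup\chi-\inf\chi=[\psi_\kappa(\Sigma_R)-\psi(N_+)]+[\psi(\Sigma_M)-\psi_\kappa(N_-)]+\log\det(W^\top W).$$

The first bracket is nonpositive, because $\psi_\kappa\le\psi$ and $\psi$ is nondecreasing. The second is at most $2r+\log(\det\Sigma_M/\det N_-)$, because $\psi-\psi_\kappa\le2r$ and $\nabla\psi\preceq N^{-1}$. The total is at most $2r+c_0$.

Lemma 6 and (7) now give $\inf_S\Phi(X_1(S),X_2(S))\le2r$. Compactness of $\mathcal O$ completes the proof. ∎

It remains to replace $\Phi$ by $f$. For this we use curves along which $\Phi$ is convex.

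**Lemma 8.** For every frame, there is a smooth map $(X,X',t)\mapsto X\circ_tX'$ from $\mathcal I^2\times[0,1]$ to $\mathcal I$ with the following properties.

(a) It is nondecreasing in $X$ and $X'$, and $X\circ_0X'=X\circ_tX=X$.

(b) Its velocity $D_X(X')$ at $t=0$ is nondecreasing in $X'$ and equals $X'-X+O(\|X'-X\|^2)$.

(c) Applied componentwise, it preserves $\mathcal O$, and $\Phi(\mathbf X\circ_t\mathbf X')\le(1-t)\Phi(\mathbf X)+t\Phi(\mathbf X')$.

*Proof.* The geometric mean $T\#_tT'=T(T^{-1}T')^t$ is nondecreasing in both arguments, commutes with inversion, and satisfies [15]

$$W^\top(T\#_tT')W\preceq(W^\top TW)\#_t(W^\top T'W).\tag{8}$$

Its log-determinant is affine in $t$.

Let $Z=Z(X,N_+)$, $H=Z-Z(X',N_+)$, and $\phi_t(s)=((1+s)^t-1)/s$. Define $X\circ_tX'$ by

$$Z(X\circ_tX',N_+)=Z-H\,\phi_t\big(LT(X)^{-1}L^\top H\big).\tag{9}$$

The argument of $\phi_t$ has real eigenvalues greater than $-1$, so the right side is smooth, also as a function of $L$. Formula (9) gives

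$$T(X\circ_tX')=T(X)\#_tT(X').\tag{10}$$

If $L$ is square and invertible, $T$ is an order isomorphism from $\mathcal I$ onto a matrix interval. Then (10) shows that (9) defines a point of $\mathcal I$ and that (a) holds. In general, pad $L$ with zero columns, which leaves (9) unchanged, and approximate it by invertible matrices. Both conclusions pass to the limit.

Property (b) follows from (a) and $\partial_t\phi_t(s)|_{t=0}=1+O(s)$. For (c), use (7) and (10), and apply (8) to $W^\top TW$ and to $U^\top T^{-1}U$. ∎

Call $\mathbf X^*\in\mathcal O$ *stationary* for a smooth function if its derivative at $\mathbf X^*$ towards every point of $\mathcal O$ is nonnegative. The last lemma builds a frame from Lagrange multipliers, following the enhancement idea of [13].

**Lemma 9.** Let $Q_1,Q_2\succeq0$, and let $\mathbf X^*$ be stationary for $f+\operatorname{Tr}(Q_1X_1-Q_2X_2)$. There is a frame for which the function

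$$\Theta(\mathbf X)=\operatorname{Tr}\big(Q_1D_{X_1^*}(X_1)-Q_2D_{X_2^*}(X_2)\big),\qquad\mathbf X\in\mathcal I^2,$$

satisfies

$$\Phi(\mathbf X)+\Theta(\mathbf X)\ge f(\mathbf X^*)\quad\text{for all }\mathbf X\in\mathcal O.\tag{11}$$

If $V\succ N_+$, every policy satisfies

$$\Theta(X_R,X_M)\ge f(\mathbf X^*)-2r.\tag{12}$$

*Proof.* The set $\mathcal O$ is given by strictly feasible linear matrix inequalities. So there are $\Lambda_1,\Lambda_2,\Gamma\succeq0$ with

$$\nabla_{X_1}f+Q_1+\Gamma=\Lambda_1,\qquad-\nabla_{X_2}f+Q_2+\Gamma=\Lambda_2\tag{13}$$

at $\mathbf X^*$, and $\Lambda_1X_1^*=\Lambda_2(I-X_2^*)=\Gamma(X_2^*-X_1^*)=0$. In particular,

$$\nabla_X\ell(X_i^*,\Sigma_R)-\nabla_X\ell(X_i^*,\Sigma_M)\preceq\Lambda_i,\qquad i=1,2.$$

By Lemma 1(b) and (c), this means that $(\Sigma_M^{-1}+\Lambda_1)^{-1}\preceq\Sigma_R$ and $\Sigma_R+\Lambda_2\succeq\Sigma_M$.

Choose $N_-$ of largest trace among the common lower bounds of $\Sigma_R,\Sigma_M$ that lie above $(\Sigma_M^{-1}+\Lambda_1)^{-1}$. Choose $N_+$ of smallest trace among the common upper bounds that lie below $\Sigma_R+\Lambda_2$.

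The ranges of $\Sigma_R-N_-$ and $\Sigma_M-N_-$ meet only at zero, since a common vector $u$ would allow us to add $\epsilon uu^\top$ to $N_-$. Their ranks are therefore $q$ and $p$, by Sylvester's law of inertia. The same argument applies to $N_+$, so we have a frame.

We can write $N_-^{-1}=\Sigma_M^{-1}+\Lambda_1'$ and $N_+=\Sigma_R+\Lambda_2'$ with $0\preceq\Lambda_i'\preceq\Lambda_i$. Then $\Lambda_1'X_1^*=\Lambda_2'(I-X_2^*)=0$. Lemma 1(c) shows that $\Phi(\mathbf X^*)=f(\mathbf X^*)$. It also shows that (13) holds for $\Phi$ with the multipliers $\Lambda_i-\Lambda_i'$. Hence $\mathbf X^*$ is stationary for $\Phi+\operatorname{Tr}(Q_1X_1-Q_2X_2)$.

Differentiate this function along $\mathbf X^*\circ_t\mathbf X$ at $t=0$. Lemma 8(c) gives $0\le\Phi(\mathbf X)-\Phi(\mathbf X^*)+\Theta(\mathbf X)$, which is (11). Finally, apply (11) to the pair from Lemma 7. Since $\Theta$ is nondecreasing in $X_1$ and nonincreasing in $X_2$, we obtain (12). ∎

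*Proof of Theorem 4.* First, some $\mathbf X^\circ\in\mathcal O$ has $f(\mathbf X^\circ)<2r$. If $r>0$, take $X_1=X_2$. Otherwise, choose $u$ with $u^\top(\Sigma_M-\Sigma_R)u>0$, and take $(I-\epsilon uu^\top,I)$ for small $\epsilon$, using (2). By continuity, we may also assume that $X_2^\circ\prec I$.

(i) Suppose first that $f(\mathbf X)<2r$ and $X_2\prec I$. Put $C_i=X_i(I-X_i)^{-1}$. If $C_1=C_2$, Gaussian noise suffices. Otherwise, let $c\sim\mathcal N(0,C_2-C_1)$ and $g\sim\mathcal N(0,C_1)$ be independent of each other and of the source. For $i\in\{R,M\}$, set $s_i=(\xi+c+g,z_i)$. Then

$$\mathbb I(c;s_i)=\frac12\log\frac{\det(C_2+\Sigma_i)}{\det(C_1+\Sigma_i)}.$$

By (1), we can choose $\rho>0$ with $\mathbb I(c;s_M)-r<\rho<\mathbb I(c;s_R)$.

Give each of the $\lfloor e^{nr}\rfloor$ key values its own random list of codewords, of rate $\rho$. The sender adds a uniformly chosen word from the list selected by the key, together with $g^n$. The receiver faces a code of rate $\rho$, and the malicious agent faces one of rate $\rho+r$. Lemma 5 gives both limits in $L^1$, so they hold along some sequence of fixed codebooks.

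For a general $\mathbf X\in\mathcal F$, treat $k$ samples as one letter. Use $\mathbf X^\circ$ on one of them and $(1-\epsilon)\mathbf X$ on the others. For small $\epsilon$, the values of $f$ sum to less than $2kr$, and the same construction applies. Let $\epsilon\to0$ and then $k\to\infty$.

(ii) Fix an additive policy and $0<\epsilon<1$. Put $\bar X_1=(1-\epsilon)X_R+\epsilon I$ and $\bar X_2=(1-\epsilon)X_M$. Let $\mathbf X^*$ minimize $f$ over $\mathcal O$ subject to $X_1\preceq\bar X_1$ and $X_2\succeq\bar X_2$. These constraints are strictly feasible. So Lemma 9 applies, with multipliers satisfying $Q_i(\bar X_i-X_i^*)=0$.

By Remark 1, we may replace the source by one with $V\succ N_+$ without changing $X_R$ or $X_M$. By Lemma 8(a),

$$X_1^*\circ_tX_R\preceq\bar X_1,\qquad X_2^*\circ_tX_M\succeq\bar X_2.$$

Complementary slackness then gives $\Theta(X_R,X_M)\le0$, and (12) gives $f(\mathbf X^*)\le2r$. Any limit point of $\mathbf X^*$ as $\epsilon\to0$ is the required pair.

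(iii) By (i), the value is at most $J^*$. Let $\mathbf X^*$ solve (4). By the Fritz John conditions, it is stationary for $\alpha J+\beta f$, where $\alpha,\beta\ge0$ are not both zero and $\beta(f(\mathbf X^*)-2r)=0$.

Suppose that $\beta=0$. Move from $\mathbf X^*$ to $(0,I)$ so that both error covariances change linearly. This curve stays in $\mathcal O$, because $X_1$ decreases and $X_2$ increases. The function $J$ is affine along it, so stationarity gives $J^*\le J(0,I)=-\operatorname{Tr}(B\Sigma_M)$. No policy costs less than this, for any $V$.

Suppose now that $\beta>0$, and normalize so that $\beta=1$. Then $f(\mathbf X^*)=2r$. Apply Lemma 9 with

$$Q_1=\alpha\nabla_{X_1}J(\mathbf X^*),\qquad Q_2=-\alpha\nabla_{X_2}J(\mathbf X^*).$$

Both matrices are positive semidefinite by Lemma 1(a). The resulting frame does not depend on $V$, and $N_+=\Sigma_R$ if $p=0$. We must have $\alpha>0$, since otherwise (11) would give $2r\le\Phi(\mathbf X^\circ)\le f(\mathbf X^\circ)<2r$.

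Let $V\succ N_+$ and take any policy, with cost $J'$. Use it on a fraction $\epsilon$ of the samples. On the rest, use the policies from (i) that approach $\mathbf X^*$, with independent keys for all blocks. The error covariances average, and the key rate remains at most $r$.

Let $\mathbf X^\epsilon\in\mathcal I^2$ be the limiting pair $(X_R,X_M)$ of these combined policies. By Lemma 1(a), $\mathbf X^\epsilon-\mathbf X^*=O(\epsilon)$. Inequality (12) passes to the limit, and Lemma 8(b) gives

$$0\le\Theta(\mathbf X^\epsilon)=\alpha\big(J(\mathbf X^\epsilon)-J^*\big)+O(\epsilon^2)=\alpha\epsilon(J'-J^*)+O(\epsilon^2).$$

Letting $\epsilon\to0$ shows that $J'\ge J^*$.

(iv) Remark 1 and (i) show that the robust value is at most $J^*$. For the other direction, draw the offsets independently from $\mathcal N(0,\tau I)$ and count them as side information of both estimators. This produces a game with the same $\Sigma_R$ and $\Sigma_M$ and with prior covariance $V+\tau I$. For large $\tau$, part (iii) shows that the cost of any policy, averaged over the offsets, is at least $J^*$. So is its supremum. ∎

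**Remark 2.** Program (4) is not convex as written. However, the proof of (iii) uses only feasibility and the multiplier conditions. Thus, when the malicious agent is not dominant, every Karush–Kuhn–Tucker point of (4) is a global minimizer. Lemma 9 constructs the threshold $N_+$ from its multipliers.

**Corollary 10.** Suppose that the malicious agent is not dominant. Additive policies can achieve $E_R\to0$ and $E_M\to\Sigma_M$ if and only if $\det\Sigma_R\le e^{2r}\det\Sigma_M$.

*Proof.* By Theorem 4(i), (ii) and compactness, this is possible exactly when $(0,I)\in\mathcal F$. We have $f(0,I)=\log(\det\Sigma_R/\det\Sigma_M)$. ∎

**Remark 3.** The trade-off of [1] is fragile over long blocks. Even without a key, it disappears whenever $\Sigma_R\ne\Sigma_M$ and $\det\Sigma_R\le\det\Sigma_M$. This is so even if the malicious agent knows $w$ much better than the receiver does.

We finish by showing that Theorem 4(iii) needs its condition on $V$.

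**Theorem 11.** There is a game with scalar $x$ and $w$, no key, and a non-dominant malicious agent, whose value is strictly below $J^*$ for every $\delta>0$.

*Proof.* Let $\xi=(u,x)$ be standard Gaussian and $w=u-4x$. Let $z_R$ and $z_M$ be noisy measurements of $u$ and $x$, respectively, with

$$\Sigma_R=\operatorname{diag}(\sigma,1),\qquad\Sigma_M=\operatorname{diag}(1,1/2),\qquad1/2<\sigma\le7/8.$$

Then $\operatorname{Var}(w|z_M)=9$, so every policy costs at least $-9\delta$.

Suppose that $J(\mathbf X)=-9\delta$. Zero error in $x$ forces $X_1=\operatorname{diag}(t,0)$. Hence

$$\ell(X_1,\Sigma_R)-\ell(X_1,\Sigma_M)=\log\big(2(t+(1-t)\sigma)\big)>0.$$

An unchanged error in $w$ forces $(I-X_2)\Sigma_M(1,-4)^\top=0$. So $I-X_2=t'aa^\top$ with $a=(2,1)^\top/\sqrt5$, and $\ell(X_2,N)=\log(1-t'+t'a^\top Na)$. Since $a^\top\Sigma_Ra\le a^\top\Sigma_Ma$, we get $f(\mathbf X)>0$. Therefore $J^*>-9\delta$.

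Now let the sender publish, for each sample, a sign $b$ with $\mathbb P\{b=1|\xi\}=\frac12+\frac1{10}\varphi$, where

$$\varphi=\cos x-e^{-1/2}-2e^{1/2}\sin u\sin x.$$

Note that $|\varphi|<5$. Since $\mathbb E\{\varphi|u\}=0$, the sign is independent of $z_R$. Since $\mathbb E\{\varphi|z_M\}$ is not constant, $\mathbb I(b;z_M)$ is positive, and it does not depend on $\sigma$. Gaussian integration by parts gives

$$\operatorname{Cov}(w,\varphi\mid z_M)=\mathbb E\{\partial_u\varphi-2\partial_x\varphi\mid z_M\}=0.$$

Thus $\mathbb E\{w|b,z_M\}=\mathbb E\{w|z_M\}$.

The sender also publishes $\xi^n$ plus a codeword with letters $c\sim\mathcal N(0,\tau I)$. Put $s_i=(\xi+c,b,z_i)$ and write $h$ for differential entropy. As $\tau\to\infty$, we have $h(\xi+c|b,z_i)-h(c)\to0$. Hence

$$\mathbb I(c;s_R)-\mathbb I(c;s_M)\to h(\xi|b,z_M)-h(\xi|b,z_R)=\mathbb I(b;z_M)-\tfrac12\log(2\sigma).$$

Fix $\sigma$ close enough to $1/2$ that this limit is positive. For large $\tau$, choose a rate between the two informations. By Lemma 5, the receiver's error tends to zero, and the malicious agent's error tends to $\mathbb E\operatorname{Var}(w|s_M)$. As $\tau\to\infty$, the vector $\xi+c$ becomes independent of $(\xi,b,z_M)$ in total variation. Since $w$ has a finite fourth moment, the last error tends to $9$. The value is therefore $-9\delta$. ∎

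## IV. Numerical Example

Take the source used in [1]: $\xi=(x,w)$, with unit variances and correlation $0.8$. Let $r=0$, $z_R=\sqrt s\,x+n_R$, and $z_M=w+n_M$, where $s>0$ and the noises are independent standard Gaussians. Without a message, the malicious agent's error in $w$ is $1/2$. We ask how well the receiver can estimate $x$ if that error is to remain unchanged.

A Gaussian message keeps the error at $1/2$ only if it is a possibly noisy measurement of $x-0.8w$. The receiver's error is then at least $16/(25+16s)$.

For additive policies, zero error in $x$ requires $X_1=\operatorname{diag}(0,t)$, as in the proof of Theorem 11. An unchanged error in $w$ requires $I-X_2=t'aa^\top$ with $a\propto(1,-0.8)^\top$. Given $x$, the malicious agent knows $w$ better than the receiver does, while it knows nothing about $x-0.8w$. So $f$ is smallest at $t=1$ and $t'=0$, where

$$f=\log\frac{\operatorname{Var}(x|z_R)}{\operatorname{Var}(x|z_M)}=\log\frac{25}{17(1+s)}.$$

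By Theorem 4, additive noise can deliver $x$ with vanishing error and vanishing loss of privacy exactly when $s\ge8/17$. At that threshold, the best Gaussian message leaves the receiver an error of $272/553\approx0.49$. By Corollary 10, additive noise can deliver both $x$ and $w$, with the malicious agent's whole error covariance asymptotically unchanged, exactly when $s\ge1$.

## V. Conclusions and Future Work

The best additive noise for the long-block privacy game has been determined for every pair of positive-definite conditional covariances and every key rate. Unless the malicious agent is dominant, the trade-off is given by two ordered Gaussian parameters and one determinant inequality. The resulting cost is optimal among all policies in the robust game, and in the ordinary game when the prior covariance exceeds a threshold.

Below that threshold, a sender who relies on the prior mean can sometimes do strictly better, and we have not determined the value there. The best policy at a fixed block length, the effect of a limit on the message rate, and games with several malicious agents also remain open.
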